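# A Sharp Logarithmic Limit on the Gain from Cross-Validation in Black-Box Tests of Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imai and Li evaluate a learned individualized treatment rule by $K$-fold cross-validation and estimate the efficiency gain from the data and the $K$ fitted rules. We ask how much gain a test with these inputs can certify if it must be valid, under the sharp null of no treatment effect, for every permutation-invariant learning algorithm. In a balanced benchmark experiment with $m$ units per fold and infinitely many covariates, a finite-sample bound limits the effective sample size to order $m\log K$, even if the algorithm always returns the optimal rule. The bound is attained. As $m\to\infty$ and then $K\to\infty$, the best power that a level-$\alpha$ test can guarantee against a population average prescriptive effect (PAPE) of $h/(2\sqrt{m\log K})$ is $\min\{1,\alpha e^h\}$. In the same limit, the worst-case coverage of the Imai–Li PAPE interval under the sharp null tends to zero. For bounded outcomes and nondegenerate variances, we also give an asymptotic confidence bound with margin of order $(m\log K)^{-1/2}$ that applies when all folds return the same rule. Its constant is optimal when the candidate rules have nonnegatively correlated estimators, and optimal to first order as $\alpha\to0$ in general.

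## 1 Introduction

An individualized treatment rule (ITR) is often learned and evaluated on one randomized experiment. Holding out a fold of $m$ units gives valid inference for any learning algorithm, with error of order $m^{-1/2}$. Cross-validation tests on all $n=Km$ units, so one hopes for error of order $n^{-1/2}$.

Imai and Li (2023) propose a way to realize this gain without assumptions on the algorithm. They write the variance of the cross-validated estimator as a single-fold variance minus an efficiency gain, and estimate both terms from the data and the fitted rules. The procedure is adaptive: it reports the full factor-$K$ gain when the folds look independent, and less otherwise.

In this paper, we determine how far such adaptation can go. We require only that a procedure control its error when the treatment affects no one. We then study its power in the most favorable case, where the algorithm always returns the optimal rule.

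Our first result is a finite-sample power bound (Section 3). In a benchmark experiment, every test based on the data and the fitted rules needs an effect of order $(m\log K)^{-1/2}$. For tests that see covariates only through the fitted rules, the bound extends to every permutation-invariant algorithm and every weak effect that leaves the marginal outcome distribution unchanged. It follows that the worst-case null coverage of the Imai–Li interval tends to zero as $m$ and then $K$ grow.

Our second result shows that the bound is exact in the benchmark, including its constant, in the same limit (Section 4). It rests on a tail inequality for the evaluation error when all folds return the same rule. The inequality holds for every permutation-invariant algorithm, given bounded outcomes and nondegenerate variances.

**Relevant Literature.** Blum, Kalai and Langford (1999) show that cross-validation is never worse than a hold-out fold, and Bengio and Grandvalet (2004) show that its variance has no universally unbiased estimator. Nachum, Urbanke and Weinberger (2025) construct algorithms for which it gains only a constant factor. Two recent preprints (arXiv:2612.41595 and arXiv:2612.42377) find the sharp worst-case inflation of its variance. These results leave room for a procedure that is cautious with bad algorithms and efficient with good ones. We show that the gain is limited even at the best algorithm.

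Luo and Barber (2024) prove that black-box tests of an algorithm's average risk have little power, because that risk averages over training sets that were never seen. This obstacle is absent here. Under the sharp null every rule has zero PAPE, and one fold already gives a valid test.

Normal limits at the rate $n^{-1/2}$ are available under stability or locality conditions (Bayle et al., 2020; Fava, 2026). Without such conditions, one can merge fold-level $p$-values (Vovk and Wang, 2020; Chernozhukov et al., 2025). We show that merging under arbitrary dependence loses a factor of at least $\sqrt2$ in detectable effect in the benchmark. Wager (2024), following Luedtke and van der Laan (2016), obtains the full rate by training only on earlier folds, and asks what performance is optimal for in-sample validation. Theorem 3 answers this question for leave-one-fold-out fits in the benchmark.

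Our power bound uses the exponential-race coupling (Li and El Gamal, 2018; Moulton and Jiang, 2018). Related couplings are used to build replicable algorithms (Bun et al., 2023). The matching tail inequality adapts an idea from Mirzakhani and Vondrák (2017) on partitions of a simplex: well-separated sets remain disjoint when translated in different directions.

## 2 Black-Box Evaluation

This section defines the experiment, the class of tests, and the benchmark.

### 2.1 The Setup

Unit $i$ has covariates $X_i$, treatment $T_i\in\{0,1\}$ and outcome $Y_i=Y_i(T_i)$. An ITR $f$ maps covariates to $\{0,1\}$. With $p_f=\mathbb E f(X)$, its PAPE is
$$\tau_f=\mathbb E[\{f(X)-p_f\}\{Y(1)-Y(0)\}].$$
All spaces, including the space of outputs of an algorithm, are standard Borel.

**Assumption 1 (Balanced Experiment).** The $n=Km$ units are sampled independently from one population. Independently of their covariates and potential outcomes, they are assigned to $K$ folds, each with $m/2$ treated and $m/2$ control units.

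**Assumption 2 (Permutation Invariance).** An algorithm is a deterministic measurable map from a training set to an ITR or a scoring rule. Its output does not depend on the order of the training units.

Both assumptions hold throughout. Let $\hat f_{-k}$ be the output of algorithm $F$ when fold $k$ is omitted, and put $V_i=(2T_i-1)Y_i$. The Imai–Li estimator without a budget constraint is
$$\hat\tau_F=\frac1K\sum_{k=1}^K\hat\tau_k,\qquad \hat\tau_k=\frac{2}{m-1}\sum_{i\in\text{fold }k}V_i\{\hat f_{-k}(X_i)-\hat p_k\},\tag{1}$$
where $\hat p_k$ is the mean of $\hat f_{-k}(X_i)$ in fold $k$.

### 2.2 Tests

A *black-box test* is a rejection probability computed from the data and the fitted rules, using the same function for every algorithm. It is *covariate-blind* if it uses the covariates only through the values of the fitted rules at the $n$ units. The procedures of Imai and Li are covariate-blind.

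The *sharp null* states that $Y(1)=Y(0)$. The *size* of a covariate-blind test is the supremum of its rejection probability over all covariate spaces, sharp-null populations and algorithms.

Under the sharp null, the PAPE, its budget-constrained version and the area under the prescriptive effect curve all vanish. This holds for each fitted rule and on average over training sets. A limit on tests therefore limits confidence intervals for each of these quantities.

### 2.3 A Benchmark Experiment

Let $X=(X^1,X^2,\dots)$ have independent coordinates, each uniform on $(-1,1)$, and let $f_j(X)=\mathbf 1\{X^j>0\}$. Under $P_0$, the outcome $Y(1)=Y(0)$ is a uniform sign independent of $X$. Under $P_j$, for $j\ge1$ and a given $\delta\in(0,1)$,
$$\Pr\{Y(t)=y\mid X\}=\tfrac12\{1+\delta(2t-1)\,y\operatorname{sign}(X^j)\},\qquad y=\pm1.$$
Under $P_j$, the rule $f_j$ is optimal and has PAPE $\delta$. An evaluator who knew that $f_j$ had been specified in advance could detect $\delta$ of order $n^{-1/2}$.

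## 3 The Limit on Power

We first bound the power of all black-box tests and then apply the bound to the Imai–Li interval.

### 3.1 A Finite-Sample Bound

Here we allow $B$ fits. The $k$th fit omits a set $I_k$ of at most $m$ units, chosen independently of the covariates and potential outcomes. Ordinary cross-validation has $B=K$. Repeated cross-validation and a fit to the full sample are also covered.

**Assumption 3 (Weak Effect with Equal Margins).** For $t=0,1$, the pair $(X,Y(t))$ has density $1+(2t-1)r$ with respect to a law $\mu$, where $|r|\le\delta$ and $\mathbb E_\mu(r\mid Y)=0$.

The last condition says that $Y(1)$ and $Y(0)$ have the same distribution. Evidence against the sharp null must then come from the covariates.

**Theorem 1 (Finite-Sample Power Bound).** *Let $\delta,\beta\in(0,1)$ and $\nu=\sqrt m\operatorname{artanh}\delta$. Suppose that $\nu^2\le\log(B/\beta)$, and put*
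$$\bar\pi=\alpha\exp\Big\{2\nu\sqrt{\log(B/\beta)}\Big\}+\beta.\tag{2}$$

*(a) A covariate-blind test of size at most $\alpha$ has power at most $\bar\pi$ for every algorithm and every population satisfying Assumption 3.*

*(b) In the benchmark, suppose that a black-box test rejects with probability at most $\alpha$ under $P_0$ for every algorithm. Let $G_1,G_2,\dots$ be any algorithms, and let $\pi_j$ be the power under $P_j$ when $G_j$ is used. Then $\limsup_{M\to\infty}M^{-1}\sum_{j\le M}\pi_j\le\bar\pi$.*

Appendix A.1 contains the proof. The average in part (b) is needed because a test could have one particular $f_j$ built into it.

The proof constructs an algorithm that searches over many irrelevant covariates. With substantial probability it selects the same spurious one in every fit. The data and the fitted rules then resemble those from a real effect.

By (2), power that exceeds $\alpha$ by a fixed amount requires $\delta$ of order at least $(m\log B)^{-1/2}$. To detect $\delta$ of order $n^{-1/2}$ by repeating $K$-fold cross-validation, the number of fits must therefore be exponential in $K$.

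Table 1 evaluates the bound. At the level shown, it does not exclude the full gain with ten folds, but it does with twenty.

| $K$ | 10 | 20 | 50 | 100 | 1000 |
|---|---|---|---|---|---|
| Any black-box test needs at least | 0.80 | 0.74 | 0.67 | 0.63 | 0.54 |
| The $z$-test of a prespecified rule needs | 0.89 | 0.63 | 0.40 | 0.28 | 0.09 |

*Table 1: The Value of $\nu$ Needed for Power 0.8 at One-Sided Level 0.025 in the Benchmark. The first row uses (2) with $B=K$ and $\beta=0.2$. The second is the normal approximation $2.80/\sqrt K$.*

### 3.2 The Imai–Li Interval

Let $\hat v_1$ be the Imai–Li estimate of the single-fold variance, and let $S^2$ be the sample variance of the $K$ fold estimates. Their Appendix A.5 estimates the variance of $\hat\tau_F$ by
$$\hat v=\hat v_1-\frac{K-1}{K}\min(S^2,\hat v_1).$$

**Corollary 1 (Vanishing Worst-Case Coverage).** *In the benchmark, for every fixed $z>0$,*
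$$\lim_{K\to\infty}\ \limsup_{m\to\infty}\ \inf_F\ P_0\big(|\hat\tau_F|\le z\sqrt{\hat v}\,\big)=0.$$
*The same holds for their interval with budget $1/2$.*

Appendix A.2 contains the proof. The algorithms responsible are penalized empirical welfare maximizers. They choose the $j\le M$ that maximizes $\sum_iV_i\operatorname{sign}(X_i^j)$ over the training set, minus a fixed penalty for each $j$. The corollary concerns the interval built from $\hat v$ and makes no claim about the exact variance formulas.

## 4 Attaining the Limit

We now show that agreement among the fitted rules certifies a gain of order $\log K$. In this section, algorithms return ITRs and we use ordinary cross-validation.

### 4.1 Inference When the Fitted Rules Agree

Let $\tau=\mathbb E\{Y(1)-Y(0)\}$ and $g_f=\{f(X)-p_f\}(2V-\tau)$. Define
$$\sigma_f^2=\frac12\sum_{t=0}^1\operatorname{Var}(g_f\mid T=t),\qquad c(f,f')=\frac{\sum_{t=0}^1\operatorname{Cov}(g_f,g_{f'}\mid T=t)}{2\sigma_f\sigma_{f'}}.$$
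For fixed rules, $\sigma_f^2/m$ is the asymptotic variance of a fold estimate, and $c(f,f')$ is the asymptotic correlation between the estimates for $f$ and $f'$.

**Assumption 4 (Candidate Rules).** The outcomes satisfy $|Y(t)|\le1$. The measurable class $\mathcal F$ satisfies $\sigma_f\ge\sigma_0>0$ for all $f\in\mathcal F$. For an integer $L\ge1$ and some $\rho\in[0,1]$, any $L+1$ rules in $\mathcal F$ include two with $c(f,f')\ge-\rho$.

The last condition is automatic when $\rho=1/L$, because a sum of $L+1$ standardized variables has nonnegative variance. It holds with $L=1$ and $\rho=0$ when all correlations are nonnegative, as for the rules $f_j$ under $P_0$.

Let $A$ be the event that all $K$ fits return the same rule $\hat f$ and that $\hat f\in\mathcal F$. The algorithm itself is not restricted to $\mathcal F$. On $A$, put
$$Z=\sqrt m\,(\hat\tau_F-\tau_{\hat f})/\sigma_{\hat f}.$$

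**Theorem 2 (Evaluation Error under Agreement).** *Suppose that Assumption 4 holds with fixed $\sigma_0,L,\rho$. The population, the algorithm and $\mathcal F$ may vary with $m$. Fix $K\ge3$, $\gamma>0$ and $\eta\in(0,1/2)$, and let $s=\Phi^{-1}(1-\eta)\sqrt{2/(1+\rho)}$. Then*
$$\limsup_{m\to\infty}\mathbb E\big[\mathbf 1_A\min\{1,\gamma e^{sZ}\}\big]\le\gamma Le^{s^2/(2K)}+\frac1{(K-1)\eta}.\tag{3}$$
*Consequently, for every $h>0$,*
$$\limsup_{K\to\infty}\ \limsup_{m\to\infty}\ \sup\ \Pr\Big(A,\ Z\ge\frac{h}{2\sqrt{\log K}}\Big)\le Le^{-h/\sqrt{1+\rho}},\tag{4}$$
*where the supremum is over all such populations, algorithms and classes.*

Appendix A.3 contains the proof, which also allows $\sigma_{\hat f}$ to be replaced by its sample analogue. Thus, when $A$ occurs, one may report the lower confidence bound
$$\hat\tau_F-\frac{h\,\sigma_{\hat f}}{2\sqrt{m\log K}},\qquad h=\sqrt{1+\rho}\,\log(L/\alpha),\tag{5}$$
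for the PAPE of the fitted rule. The limiting probability of reporting a false bound is at most $\alpha$.

The idea is as follows. Agreement of $K$ fits indicates that the same rule would result from deleting almost any set of the size of a fold. Samples with this property for different rules are far apart. We shift each such set of samples in the direction that makes its rule look worse. The shift raises the probability of samples with a large error, but the shifted sets can barely overlap.

### 4.2 Exact Constants

In the benchmark, fix $K$ and set $\delta=h/(2\sqrt{m\log K})$. Call a sequence of black-box tests $\varphi_m$ *valid* if $\limsup_m\sup_F\mathbb E_0\varphi_m\le\alpha$. Its *guaranteed power* is $\liminf_m\inf_j\mathbb E_j\varphi_m$, where under $P_j$ the algorithm always returns $f_j$. Let $\Pi_K(h)$ be the supremum of the guaranteed power over valid sequences.

**Theorem 3 (Power Envelope and Critical Values).** *Let $h>0$ and $\alpha\in(0,1)$.*

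*(a) $\lim_{K\to\infty}\Pi_K(h)=\min\{1,\alpha e^h\}$.*

*(b) With $\mathcal F=\{f_1,f_2,\dots\}$,*
$$\lim_{K\to\infty}\ \limsup_{m\to\infty}\ \sup_F\ P_0\big(A,\ 2\sqrt{m\log K}\,\hat\tau_F\ge h\big)=e^{-h}.$$

*(c) Fix $\sigma_0\in(0,1]$. Consider all populations with $|Y(t)|\le1$, and let $\mathcal F$ contain every rule with $\sigma_f\ge\sigma_0$. Let $h_\alpha$ be the infimum of the $h>0$ for which the left side of (4) is at most $\alpha$. Then*
$$\log(1/\alpha)\le h_\alpha\le\min_{L\ge1}\sqrt{1+1/L}\,\log(L/\alpha).$$
*In particular, $h_\alpha/\log(1/\alpha)$ lies in $[1,\sqrt2]$ and tends to $1$ as $\alpha\to0$.*

Appendix A.4 contains the proof. Part (b) shows that the worst-case tail under agreement is exponential. It also shows that the constant in (5) cannot be reduced when $L=1$ and $\rho=0$.

Methods that merge fold-level statistics under arbitrary dependence cannot reach this envelope. Under $P_j$ with the constant algorithm, those statistics are asymptotically independent $N(\nu,1)$ variables with $\nu=h/(2\sqrt{\log K})$.

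**Proposition 1 (Merging under Arbitrary Dependence).** *Suppose that a test based on $(Z_1,\dots,Z_K)$ has level $\alpha$ under every joint law with standard normal margins. Its power against independent $N(\nu,1)$ variables with $\nu=h/(2\sqrt{\log K})$ is at most $\alpha e^{h/\sqrt2}+o(1)$ as $K\to\infty$.*

Appendix A.5 contains the proof.

## 5 Concluding Remarks

Cross-validation can reduce variance by a factor of $K$. In the settings studied here, its output can certify only a factor of order $\log K$ unless something is assumed about the algorithm. To certify more, an evaluator needs knowledge of the algorithm, many more fits, or fits that omit much more than one fold, as in sequential validation.

Our positive results have three limitations. They require exact agreement of the fitted rules, their constants are sharp only as $K\to\infty$, and they concern the fitted rule rather than the average over training sets. For unrestricted rules at a fixed level $\alpha$, Theorem 3(c) also leaves a gap of at most $\sqrt2$. We do not know whether $h_\alpha=\log(1/\alpha)$ in that case.

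## A Supplementary Appendix

### A.1 Proof of Theorem 1

We regard the design, meaning the treatments and the sets $I_k$, as part of the data.

**A common form for both parts.** Given $\mu$, define a sharp-null population $P_0$ as follows. Draw $Y(1)=Y(0)=Y$ from its marginal under $\mu$. Then draw $X^1,X^2,\dots$ independently from $\mu(\cdot\mid Y)$. Put
$$\ell_{ji}=1+(2T_i-1)r(X_i^j,Y_i),\qquad\Lambda_j=\prod_{i=1}^n\ell_{ji},\qquad\Lambda_{jk}=\prod_{i\in I_k}\ell_{ji}.$$
Let $P_j$ be the law of the data with density $\Lambda_j$ with respect to $P_0$. Since $\mathbb E_\mu(r\mid Y)=0$, it changes only the conditional law of the $j$th covariate given the design and the outcomes.

The benchmark in part (b) is the case $r(x,y)=\delta y\operatorname{sign}(x)$. For part (a), let $G_j$ run the given algorithm on covariate $j$ alone. Under $P_j$, the observations $(X_i^j,T_i,Y_i)$ have the law of the original experiment. Because the test is covariate-blind, every $\pi_j$ equals the power to be bounded. It therefore suffices to bound the average of the $\pi_j$.

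**The null algorithm.** Fix $M$ and positive numbers $\xi_1,\dots,\xi_M$. Let $F_\xi$ select the smallest index
$$J\in\operatorname*{argmin}_{j\le M}\ \xi_j\Big/\prod_{i\in\text{training set}}\ell_{ji}$$
and then run $G_J$. For each $\xi$, this algorithm satisfies Assumption 2.

Now draw the $\xi_j$ as independent standard exponentials, and let $J_k$ be the index selected when $I_k$ is omitted. For positive constants $a_l$,
$$\Pr(\xi_l>a_l\xi_j\text{ for all }l\ne j)=\Big(1+\sum_{l\ne j}a_l\Big)^{-1}.$$
Taking $a_l=\max_k(\Lambda_l/\Lambda_{lk})/(\Lambda_j/\Lambda_{jk})$ gives
$$\Pr(J_1=\dots=J_B=j\mid\text{data})=\frac{\Lambda_j}{MH_j},\qquad H_j=\frac1M\sum_{l=1}^M\Lambda_l\max_k\frac{\Lambda_{jk}}{\Lambda_{lk}}.$$

Let $\varphi_j$ be the value of the test when $G_j$ is used. When all fits select $j$, the test takes this same value under $F_\xi$. Averaging the level constraint over $\xi$ gives, for any $\kappa>0$,
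$$\alpha\ge\frac1M\sum_{j=1}^M\mathbb E_j\frac{\varphi_j}{H_j}\ge\frac1\kappa\Big\{\frac1M\sum_{j=1}^M\pi_j-P_1(H_1>\kappa)\Big\}.\tag{A1}$$
The last step uses the fact that the law of $H_j$ under $P_j$ does not depend on $j$.

**The tail of $H_1$.** Work under $P_1$, and condition on the design, the outcomes and the first covariate. The terms of $H_1$ with $l\ge2$ are then bounded and i.i.d. As $M\to\infty$, almost surely,
$$H_1\to H=\mathbb E\Big[\max_k\frac{\Lambda_{1k}}{\Lambda'_{1k}}\ \Big|\ \text{design, outcomes, first covariate}\Big].$$
Here $\Lambda'_{1k}$ is computed from a copy of the first covariate that is conditionally independent given the design and the outcomes. The factor $\Lambda_l$ supplies the change of measure to this copy.

Given the design and the outcomes, $\log\ell_{1i}$ and $\log\ell'_{1i}$ are i.i.d., and these pairs are independent across $i$. Each variable lies in an interval of length $2\operatorname{artanh}\delta$. For $\theta\ge1$, Jensen's inequality and Hoeffding's lemma give
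$$\mathbb E_1H^\theta\le\sum_{k=1}^B\mathbb E(\Lambda_{1k}/\Lambda'_{1k})^\theta\le Be^{\theta^2\nu^2}.$$
Take $\theta=\sqrt{\log(B/\beta)}/\nu\ge1$ and $\log\kappa=2\nu\sqrt{\log(B/\beta)}$. Markov's inequality gives $P_1(H\ge\kappa)\le\beta$. Letting $M\to\infty$ in (A1) proves the theorem. ∎

### A.2 Proof of Corollary 1

Consider $P_j$ and the algorithm that always returns $f_j$. Fix $K$ and let $\sqrt m\,\delta\to\nu$. The variables $V_i\operatorname{sign}(X_i^j)$ are independent signs with mean $\delta$. By (1),
$$\sqrt m\,\hat\tau_k=m^{-1/2}\sum_{i\in\text{fold }k}V_i\operatorname{sign}(X_i^j)+o_p(1)\ \Rightarrow\ N(\nu,1),\tag{A2}$$
independently across folds. The law of these estimates does not depend on $j$.

With budget $1/2$ and score $X^j$, the threshold zero is replaced by the fold median. This changes $O_p(\sqrt m)$ summands. Given the covariates and the design, these summands are independent and bounded, with means $O(\delta)$. Hence (A2) still holds.

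In both cases $m\hat v_1\to1$ in probability. Indeed, the two within-arm sample variances in $\hat v_1$ tend to $1/4$, and each is divided by $m/2$. The terms involving estimated treatment effects are $o_p(1/m)$. The estimated covariance of the fitted rules is zero for a constant algorithm. Therefore
$$m\hat v\ \Rightarrow\ K^{-1}\max\{1,\,K-\chi^2_{K-1}\},$$
and this limit is $O_p(K^{-1/2})$ as $K\to\infty$.

Take $\nu=K^{-1/5}$. In the limit $m\to\infty$, the scaled center of the interval is $\nu+O_p(K^{-1/2})$ and its scaled half-width is $O_p(K^{-1/4})$. The test that rejects when the interval excludes zero thus has power tending to one as $K\to\infty$.

Apply Theorem 1(b) with $\beta=1/K$ and with $\alpha$ equal to the supremum of this test's rejection probability under $P_0$. The exponential factor in (2) tends to one, so that supremum tends to one. Finally, for a sign $u$, we have $\log(1+\delta u)=u\operatorname{artanh}\delta+\text{constant}$. Thus $F_\xi$ is the penalized maximizer described in Section 3.2. ∎

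### A.3 Proof of Theorem 2

Within each fold, pair the treated units with the controls in index order. This gives i.i.d. pairs $W=(W_1,\dots,W_N)$, with $b=m/2$ pairs per fold and $N=Kb$. For a set $R$ of $b$ indices, let $W_{-R}$ be the sample with those pairs removed. All densities below are relative to the law of one pair. Until the final paragraph, $K$ is fixed and $b\to\infty$.

The first lemma reduces the problem to a bounded number of rules.

**Lemma 1 (Rare Outputs).** *For each $\zeta\in(0,1)$, there are rules $e_1,\dots,e_M\in\mathcal F$, with $M\le\zeta^{1-K}$, such that $\Pr(A,\ \hat f\notin\{e_1,\dots,e_M\})\le\zeta$.*

*Proof.* Let $\omega$ be the law of one fitted rule. List the rules in $\mathcal F$ whose mass exceeds $\zeta^{K-1}$. The rest of $\mathcal F$ can be partitioned into countably many measurable sets $\mathcal C$ with $\omega(\mathcal C)\le\zeta^{K-1}$.

For independent folds and events $E_k$ that do not depend on fold $k$, Finner's (1992) inequality gives $\Pr(\bigcap_kE_k)\le\prod_k\Pr(E_k)^{1/(K-1)}$. Hence all $K$ outputs lie in $\mathcal C$ with probability at most $\omega(\mathcal C)^{K/(K-1)}\le\zeta\,\omega(\mathcal C)$. Summing over $\mathcal C$ proves the lemma. ∎

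Let $q_j(w)$ be the fraction of $b$-sets $R$ for which $F(w_{-R})=e_j$. Define the *core* of $e_j$ as
$$U_j=\{w:q_j(w)\ge1-\eta\}.$$
The next lemma is a second-moment argument of the kind used for random matchings (see Frankl and Kupavskii, 2022).

**Lemma 2 (Agreement Occurs in the Cores).**
$$\sum_{j=1}^M\Pr(A,\ \hat f=e_j,\ W\notin U_j)\le\frac1{(K-1)\eta}.$$

*Proof.* By exchangeability and Assumption 2, we may take the folds to be a uniform random partition $R_1,\dots,R_K$, independent of $W$. Condition on $W$, and let $D_k=\mathbf 1\{F(W_{-R_k})=e_j\}$, which has mean $q_j$.

The operator that averages over the $b$-sets disjoint from a given one has eigenvalues
$$(-1)^u\binom{N-b-u}{b-u}\Big/\binom{N-b}{b},\qquad u=0,\dots,b$$
(Lovász, 1979). Those with $u\ge1$ are at most $(K-1)^{-2}$. It follows that $\operatorname{Cov}(D_1,D_2)\le q_j(1-q_j)/(K-1)^2$, and so
$$\operatorname{Var}\Big(\sum_kD_k\Big)\le\frac{K^2q_j(1-q_j)}{K-1}.$$
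If $1-q_j>\eta$, Chebyshev's inequality gives $\Pr(\sum_kD_k=K\mid W)\le q_j/\{(K-1)\eta\}$. The lemma follows because $\sum_jq_j\le1$. ∎

**Linearization.** For a fixed rule $f$, the fold estimate in (1) equals
$$\frac m{m-1}\big\{\bar g_f-(2\bar V-\tau)(\hat p_k-p_f)\big\}=\bar g_f+O_p(1/m),$$
where bars denote fold means. The average of $g_f$ over a pair has mean $\tau_f$ and variance $\sigma_f^2/2$. Let $\psi_j$ be its standardized version for $f=e_j$. Then $\mathbb E\psi_j=0$, $\mathbb E\psi_j^2=1$ and $\mathbb E\psi_i\psi_j=c(e_i,e_j)$. Also $|\psi_j|\le C$, where $C=8\sqrt2/\sigma_0$. On the event $\{A,\ \hat f=e_j\}$,
$$Z=Z_j+o_p(1),\qquad Z_j=\frac1{K\sqrt b}\sum_{t=1}^N\psi_j(W_t).\tag{A3}$$
Since $M$ is bounded, (A3) also holds with a sample analogue of $\sigma_{\hat f}$.

By passing to a subsequence, we may assume that $M$ is constant, that the correlations converge, and that the set of pairs $(i,j)$ with $c(e_i,e_j)\ge-\rho$ does not change.

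**Coupled shifts.** Put $\varepsilon=Cs/(2K\sqrt b)$, and take $b$ large enough that $4KM\varepsilon\le1$. Independently for each $t$, given $W_t$, assign label $j\in\{1,\dots,M\}$ with probability $\varepsilon\{1-\psi_j(W_t)/C\}$, and label $0$ otherwise.

Form $W^j$ from $W$ by replacing each pair labeled $j$ with an independent draw from the density $1+\psi_j/C$. The coordinates of $W^j$ are i.i.d. with density
$$1+\frac{2\varepsilon}{C}\psi_j=1+\frac{s}{K\sqrt b}\,\psi_j.\tag{A4}$$

**Lemma 3 (Separation of the Cores).** *If $i\ne j$ and $c(e_i,e_j)\ge-\rho$, then $\Pr(W^i\in U_i,\ W^j\in U_j)\to0$.*

*Proof.* Let $S$ be the set of indices labeled $i$ or $j$. Its size is binomial with parameters $N$ and $2\varepsilon$, so $\Pr(|S|>b/2)$ is exponentially small in $b$. Let $R$ be a uniform $b$-set containing $S$, and define
$$a_j(S)=\Pr\{F(W^j_{-R})=e_j\mid W^j,S\}.$$
Define $a_i(S)$ in the same way. If $|S|>b$, choose $R$ arbitrarily and set both quantities to zero.

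The samples $W^i$ and $W^j$ coincide off $S$, so $a_i(S)+a_j(S)\le1$. By symmetry between $i$ and $j$, it suffices to prove
$$\Pr\{W^j\in U_j,\ a_j(S)\le1/2\}\to0.\tag{A5}$$

*Step 1: concentration given $W^j$.* Given $W^j$, the events $\{t\in S\}$ are independent, and each has probability at most $8\varepsilon$. The Efron–Stein inequality gives
$$\mathbb E\operatorname{Var}\{a_j(S)\mid W^j\}\le8\varepsilon\,\mathbb E\sum_{t\notin S}\Delta_t^2,\qquad\Delta_t=a_j(S\cup\{t\})-a_j(S).$$

Fix $W^j$ and $S$ with $|S|\le b/2$. Then $R\setminus S$ is a simple random sample from the complement of $S$, with sampling fraction $u\ge1/(2K)$. Let $O=\mathbf 1\{F(W^j_{-R})=e_j\}$ and $O'=\sum_{t\in R\setminus S}\Delta_t$. We have $\Delta_t=\mathbb E(O\mid t\in R)-\mathbb EO$, and these differences sum to zero. Hence
$$\operatorname{Cov}(O,O')=u\sum_{t\notin S}\Delta_t^2,\qquad\operatorname{Var}(O')\le u\sum_{t\notin S}\Delta_t^2.$$
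Since $\operatorname{Var}(O)\le1/4$, the Cauchy–Schwarz inequality gives $\sum_{t\notin S}\Delta_t^2\le K/2$. When $|S|>b/2$, the sum is at most $N$. The expected conditional variance therefore tends to zero, and
$$a_j(S)=\Pr\{F(W^j_{-R})=e_j\mid W^j\}+o_p(1).\tag{A6}$$

*Step 2: the law of $R$ given $W^j$.* Given $S$, the coordinates of $W^j$ are independent. Their densities on and off $S$ are, respectively,
$$d_S=1+\frac{\psi_j-\psi_i}{2C},\qquad d_0=1+\frac{\varepsilon(\psi_i+\psi_j)}{C(1-2\varepsilon)}.$$

Define a second law $Q$ for $(W^j,S,R)$. Draw $R$ uniformly, put each of its elements in $S$ independently with probability $2K\varepsilon$, and draw $W^j$ given $S$ as above. Given any value of $|S|$ up to $b$, the two laws coincide.

Under the two laws, $|S|$ is $\operatorname{Bin}(N,2\varepsilon)$ and $\operatorname{Bin}(b,2K\varepsilon)$, which have the same mean. A binomial law with success probability $p$ is within total variation distance $p$ of the Poisson law with the same mean (Barbour and Hall, 1984). The two joint laws are thus within $4K\varepsilon$ of each other. We may therefore compute the conditional probability in (A6) under $Q$, at a cost of $o_p(1)$.

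Under $Q$ and given $R$, the coordinates are independent. They have density $d_0$ off $R$ and density $d_1=2K\varepsilon d_S+(1-2K\varepsilon)d_0$ on $R$. Uniformly,
$$\chi:=\sqrt b\,\log(d_1/d_0)=\frac s2(\psi_j-\psi_i)+O(b^{-1/2}).$$
By Bayes' rule, the conditional density of $R$ given $W^j$, relative to the uniform law, is proportional to $e^D$, where
$$D=b^{-1/2}\sum_{t\in R}\{\chi(W_t^j)-\bar\chi\}$$
and $\bar\chi$ is the mean over all $N$ pairs.

*Step 3: the conditional mean on the core.* Let $c\ge-\rho$ be the limit of $c(e_i,e_j)$, and put $z=\Phi^{-1}(1-\eta)$. The values $\chi(W_t^j)$ are uniformly bounded, and their empirical variance converges in probability to $s^2(1-c)/2$. For uniform $R$, the finite-population central limit theorem gives $D\Rightarrow N(0,v)$ conditionally on $W^j$, in probability, where
$$v=\Big(1-\frac1K\Big)\frac{s^2(1-c)}2<z^2.$$
Hoeffding's (1963) bound for sampling without replacement shows that $\mathbb E(e^{2D}\mid W^j)$ is uniformly bounded. Thus the normalized density $\lambda=e^D/\mathbb E(e^D\mid W^j)$ is uniformly integrable and converges in law to $\exp\{N(-v/2,v)\}$.

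If $W^j\in U_j$, the sets $R$ with $F(W^j_{-R})\ne e_j$ have uniform probability at most $\eta$. Their conditional probability under $Q$ is then at most
$$\kappa\eta+\mathbb E\{(\lambda-\kappa)_+\mid W^j\}$$
for every $\kappa>0$, where the expectation is over uniform $R$. With $\kappa=\exp(z\sqrt v-v/2)$, this expression converges in probability to $\Phi(\sqrt v-z)<1/2$. Together with (A6), this proves (A5). ∎

**Completion of the proof.** If more than $L$ of the events $\{W^j\in U_j\}$ occur, Assumption 4 implies that two of them form a pair covered by Lemma 3. Since $M$ is bounded,
$$\sum_{j=1}^M\Pr(W^j\in U_j)\le L+o(1).\tag{A7}$$
By (A4), a Taylor expansion and the law of large numbers, the density of the law of $W^j$ with respect to that of $W$ is
$$\exp\{sZ_j-s^2/(2K)+o_p(1)\}.$$
The function $x\mapsto\min(1,\gamma e^x)$ is bounded and Lipschitz. Hence
$$\mathbb E\big[\mathbf 1\{W\in U_j\}\min(1,\gamma e^{sZ_j})\big]\le\gamma e^{s^2/(2K)}\Pr(W^j\in U_j)+o(1).$$
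Sum over $j$ and apply (A3), (A7) and Lemmas 1 and 2. This gives (3) with an extra term $\zeta$, which can be taken arbitrarily small.

For (4), take $\eta=(\log K)/K$, $x=h/(2\sqrt{\log K})$ and $\gamma=e^{-sx}$. Then $\mathbf 1\{Z\ge x\}\le\min(1,\gamma e^{sZ})$. As $K\to\infty$, we have $s\sim2\sqrt{(\log K)/(1+\rho)}$. Thus $sx\to h/\sqrt{1+\rho}$, $s^2/K\to0$ and $(K-1)\eta\to\infty$. The bound is uniform because (3) holds along arbitrary sequences. ∎

### A.4 Proof of Theorem 3

Under $P_0$, the class $\{f_1,f_2,\dots\}$ satisfies Assumption 4 with $\sigma_f=1$, $L=1$ and $\rho=0$.

**Part (a).** Apply Theorem 1(b) with $B=K$ and $\beta=1/\log K$. As $m\to\infty$, we have $\nu\to h/(2\sqrt{\log K})$. The bound (2) then tends to $\alpha e^h$ as $K\to\infty$. Hence $\limsup_K\Pi_K(h)\le\min\{1,\alpha e^h\}$.

For the converse, take $\eta=(\log K)/K$, the corresponding $s$, and
$$\varphi_m=\mathbf 1_A\min\{1,\gamma e^{s\sqrt m\,\hat\tau_F}\},\qquad\gamma=\Big\{\alpha-\frac1{(K-1)\eta}\Big\}e^{-s^2/(2K)}.$$
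For large $K$ we have $\gamma>0$, and (3) shows that this sequence is valid.

Under $P_j$ with the constant algorithm, $A$ always holds. By (A2),
$$\sqrt m\,\hat\tau_F\Rightarrow N\Big(\frac h{2\sqrt{\log K}},\ \frac1K\Big).$$
As $K\to\infty$, we have $\gamma\to\alpha$, and $s$ times this limit tends to $h$ in probability. The power does not depend on $j$, and it tends to $\min\{1,\alpha e^h\}$.

**Part (b).** The upper bound is (4). For the lower bound, consider the test that rejects on the stated event. Take $h'>h$ and $\delta=h'/(2\sqrt{m\log K})$. By (A2), its power tends to one. Theorem 1(b), with $\beta=1/\log K$, shows that the supremum of its rejection probability under $P_0$ is at least $e^{-h'}-o(1)$. Now let $h'\downarrow h$.

**Part (c).** The lower bound follows from part (b). The upper bound follows from (4) with $\rho=1/L$. Taking $L=1$ gives $\sqrt2\log(1/\alpha)$. Taking $L=\lceil\log(1/\alpha)\rceil$ gives $\log(1/\alpha)+\log\log(1/\alpha)+O(1)$ as $\alpha\to0$. ∎

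### A.5 Proof of Proposition 1

Let $u=\sqrt{2\log K}$. Restrict the law $N(\nu,1)^{\otimes K}$ to the event $\{\max_kZ_k\le\nu+u\}$, and multiply it by $e^{-\nu u-\nu^2/2}$. The margins of the resulting measure are equal to one another and dominated by $N(0,1)$. Placing their common deficit on the diagonal completes the measure to a joint law with standard normal margins.

The level constraint under this law shows that the power is at most
$$\alpha e^{\nu u+\nu^2/2}+K\{1-\Phi(u)\}=\alpha e^{h/\sqrt2}+o(1).$$
∎
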